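# Asymptotic convergence of decomposition on compact domains: a pigeonhole proof

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Flippo and Rinnooy Kan (1993) that inexact Variable Decomposition converges asymptotically under compactness, semi-continuity and closedness conditions. With the dual solution space as they define it, these conditions leave the complicating variables only finitely many feasible values. The theorem then follows from the pigeonhole principle and one chain of inequalities. If closedness is demanded only of a restricted family of cuts, a finite cover takes the place of the finite set, provided the value function is lower semi-continuous, as they assume. The same counting argument proves their theorem on Constraint Decomposition for continuous data on a compact set and compactly parametrized dual solutions.

*AMS Subject Classification:* 90C99.

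*Key words:* Asymptotic convergence, Benders decomposition, closed maps, Dantzig–Wolfe decomposition, inexact cuts.

## 1. Introduction

The methods of Benders (1962) and Dantzig and Wolfe (1960) were carried over to general mathematical programs by Flippo and Rinnooy Kan (1993), under the names *Variable Decomposition* and *Constraint Decomposition*. Their framework uses the dual functions of Tind and Wolsey (1981) and allows all intermediate programs to be solved inexactly. Its central result, their Theorem 3.4, states that under compactness, semi-continuity and closedness conditions, Variable Decomposition is asymptotically optimal up to the inaccuracies committed. Their Theorem 4.4 is the counterpart for Constraint Decomposition.

The original proof follows Zangwill (1969). It extracts a subsequence on which the iterates, master values and inaccuracies all converge, obtains a dual solution at the limit point, and then passes to the limit separately for each of four conclusions.

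The proof below counts repetitions instead. Nothing in the dual program links the values of a cut at different points, and for this reason closedness forces the projected feasible set to be *finite*. Almost every iteration therefore revisits a point at which a sufficiently accurate cut is already present. This gives one estimate, valid at all late feasible iterations, from which the four conclusions are read off.

Section 2 proves the two facts on duality that are needed. Section 3 proves the theorem as published. It then treats restricted families of cuts, so that the result does not depend on a literal reading of the closedness condition. Section 4 deals with Constraint Decomposition. Only elementary properties of compact sets are used without proof. Earlier work is discussed at the end of Section 3.

## 2. Duality theory

Let $\diamond\in\{\le,=\}^m$, read componentwise, and consider

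$$\max\{f(x)\mid G(x)\diamond 0,\ x\in X\},\tag{1}$$

where $X\subseteq\mathbb R^n$, $G:X\to\mathbb R^m$, and $f$ takes values in the extended reals. The program is *regular* if its value $v^*$ is finite. A feasible solution is *$\varepsilon$-optimal* if its objective value is within $\varepsilon$ of the optimum.

Put $\mathrm{RHS}=\{r\mid G(x)\diamond r\text{ for some }x\in X\}$. A function $g:\mathbb R^m\to\mathbb R\cup\{\pm\infty\}$ is *monotone* if $g(r)\le g(r')$ whenever $r,r'\in\mathrm{RHS}$ and $r\diamond r'$. It is *dual feasible* if, in addition, $g(G(x))\ge f(x)$ on $X$. The dual program minimizes $g(0)$ over the dual feasible functions.

By definition,

$$g(G(x))\le g(0)\qquad\text{if $g$ is monotone and $x$ is feasible}.\tag{2}$$

Hence every dual feasible $g$ satisfies $g(0)\ge v^*$ (*weak duality*). Next, the step function

$$s_p(r)=\begin{cases}p&\text{if }r\diamond 0,\\ +\infty&\text{otherwise}\end{cases}$$

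is monotone, since $r\diamond r'$ and $r'\diamond0$ imply $r\diamond0$. For $p=v^*$ it is dual feasible with objective value $v^*$. So the dual program has value $v^*$ (*strong duality*).

## 3. Variable Decomposition

The program to be solved is now

$$\mathrm P:\quad\max\{f(x,y)\mid (x,y)\in F\},\qquad F=\{(x,y)\in U\cap(X\times Y)\mid G(x,y)\diamond0\},$$

with $X\subseteq\mathbb R^{n_1}$, $Y\subseteq\mathbb R^{n_2}$ and value $v^*$. The functions $f$ and $G$ are defined on $U\cap(\tilde X\times Y)$ for a fixed $\tilde X\supseteq X$. For $x\in\tilde X$, let $v(x)$ be the value of the subprogram

$$\mathrm P(x):\quad\max_y\{f(x,y)\mid G(x,y)\diamond0,\ y\in Y,\ (x,y)\in U\}.$$

Let $S=\{x\in X\mid v(x)>-\infty\}$, the set that Flippo and Rinnooy Kan call $\mathrm{FS}_X$. The *projected program* is $\max\{v(x)\mid x\in S\}$.

The set $\Delta$ of *value cuts* consists of the functions $g:\mathbb R^{m+n_1}\to\mathbb R\cup\{\pm\infty\}$ such that $g(\cdot,x)$ is dual feasible for $\mathrm P(x)$ for every $x\in\tilde X$. This is their definition (21)–(22), written out for one $x$ at a time. Replacing $f$ by $0$ gives the set $\Delta^0$ of *feasibility cuts*. For $g\in\Delta$, $x\in S$ and $\varepsilon\ge0$, define

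$$\alpha(g)=\{(z,\theta)\in X\times\mathbb R\mid\theta\le g(0,z)\},\qquad
\beta(x,\varepsilon)=\{g\in\Delta\mid g(0,x)\le v(x)+\varepsilon\}.$$

By strong duality, $\beta(x,\varepsilon)$ is the set of $\varepsilon$-optimal solutions of the dual subprogram $\min_{g\in\Delta}g(0,x)$. The set $(\alpha\circ\beta)(x,\varepsilon)$ is the union of the sets $\alpha(g)$ with $g\in\beta(x,\varepsilon)$. A point-to-set map $A$ is *closed* on $K$ if $p^n\to p$ in $K$, $q^n\in A(p^n)$ and $q^n\to q$ together imply $q\in A(p)$.

**Variable Decomposition Procedure.** Start with $\mathrm{UB}^0=+\infty$, $\mathrm{LB}^0=-\infty$, and a stock of cuts that bounds the master program of Step 1 from above. Further cuts may be added at any time, and none is removed. Iteration $k$ runs as follows.

*Step 1.* Find an $\varepsilon_1^k$-optimal solution $(x^k,\theta^k)$ of the master program: maximize $\theta$ over $X\times\mathbb R$, subject to $\theta\le g(0,x)$ for each stored value cut $g$ and $h(0,x)\ge0$ for each stored feasibility cut $h$. Put $\mathrm{UB}^k=\min\{\mathrm{UB}^{k-1},\theta^k+\varepsilon_1^k\}$.

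*Step 2.* If $x^k\notin S$, store a feasibility cut that excludes $x^k$. If $x^k\in S$, find an $\varepsilon_2^k$-optimal solution $y^k$ of $\mathrm P(x^k)$ and store a cut $g^k\in\beta(x^k,\varepsilon_3^k)$. The best pair $(x^j,y^j)$ found so far is the incumbent $(x^{\mathrm{inc},k},y^{\mathrm{inc},k})$, and $\mathrm{LB}^k$ is its value.

*Step 3.* Stop if $\mathrm{UB}^k-\mathrm{LB}^k$ is within the chosen tolerance.

Let $I=\{k\mid x^k\in S\}$ and $e^k=\varepsilon_1^k+\varepsilon_2^k+\varepsilon_3^k$. In this section, limits and accumulation points are taken along $I$. The following conditions are all hypotheses of the original theorem.

- **(A1)** P is regular, $I$ is infinite, and $v(x)>-\infty$ whenever $(x,y)\in F$. (The last requirement is their standing assumption (12).)
- **(A2)** $U\cap(X\times Y)$ is compact. On this set $f$ is upper semi-continuous, and $G_i$ is lower semi-continuous for an inequality and continuous for an equality.
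- **(A3)** For $k\in I$, $\varepsilon_i^k$ lies in a compact set $E_i\subseteq\mathbb R_+$ $(i=1,2,3)$.

By (A2), $F$ is compact. By (A1), $S$ is the projection of $F$, so $S$ is compact too.

**Lemma 3.1** (Closedness forces finiteness). *Under* (A1)–(A3), *if $\alpha\circ\beta$ is closed on $S\times E_3$, then $S$ is finite.*

**Proof.** Fix $x\in S$, $\varepsilon\in E_3$ and a real number $\theta>v(x)+\varepsilon$. Define $g(\cdot,x)=s_{v(x)}$, and $g(\cdot,z)\equiv+\infty$ for $z\ne x$. Then $g\in\beta(x,\varepsilon)$, so $(\alpha\circ\beta)(x,\varepsilon)$ contains $(z,\theta)$ for every $z\in X\setminus\{x\}$. This set is closed and, by the choice of $\theta$, does not contain $(x,\theta)$. Hence $x$ is isolated in $X$. A compact set of isolated points is finite. $\square$

**Theorem 3.1** (Asymptotic convergence). *Assume* (A1)–(A3), *and let $\alpha\circ\beta$ be closed on $S\times E_3$. Put $\delta=\limsup(\varepsilon_1^k+\varepsilon_3^k)$ and $e=\limsup e^k$. Then:*

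(a) *the accumulation points of $(x^k)$ are $\delta$-optimal for the projected program;*

(b) *those of $(x^k,y^k)$ are $e$-optimal for* P;

(c) *those of $(x^{\mathrm{inc},k})$ are $e$-optimal for the projected program, and those of $(x^{\mathrm{inc},k},y^{\mathrm{inc},k})$ are $e$-optimal for* P;

(d) $0\le\lim(\mathrm{UB}^k-\mathrm{LB}^k)\le\liminf e^k\le e$.

**Proof.** Fix $\eta>0$, and classify the iterations $k\in I$ by the pair $(x^k,\lfloor\varepsilon_3^k/\eta\rfloor)$. By Lemma 3.1 and (A3) there are finitely many classes. If $j<k$ lie in the same class, then $\theta^k\le g^j(0,x^k)\le v(x^k)+\varepsilon_3^j$ and $\varepsilon_3^j<\varepsilon_3^k+\eta$. Only the first member of a class has no such $j$. Therefore

$$\theta^k\le v(x^k)+\varepsilon_3^k+\eta\qquad\text{for all but finitely many }k\in I.\tag{3}$$

The rest of the proof uses only (A1)–(A3) and the fact that (3) holds for every $\eta>0$.

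By weak duality, $(x,v(x))$ is feasible for every master program when $x\in S$, so $\mathrm{UB}^k\ge v^*$. Thus, for all large $k\in I$,

$$v^*\le\mathrm{UB}^k\le v(x^k)+\varepsilon_1^k+\varepsilon_3^k+\eta\le f(x^k,y^k)+e^k+\eta\le\mathrm{LB}^k+e^k+\eta.\tag{4}$$

The gap $\mathrm{UB}^k-\mathrm{LB}^k$ is non-negative and non-increasing, so (4) gives (d).

For real $c$, the set $F_c=\{(x,y)\in F\mid f(x,y)\ge c\}$ and its projection $S_c$ are compact. We have $v\ge c$ on $S_c$, and $S_c$ contains every $x\in S$ with $v(x)>c$. Apply (4) with $\eta$ small enough. If $c<v^*-\delta$, then $x^k$ eventually stays in $S_c$. If $c<v^*-e$, then $(x^k,y^k)$ and the incumbent eventually stay in $F_c$, and so $x^{\mathrm{inc},k}$ stays in $S_c$. The accumulation points lie in the same closed sets. Letting $c$ increase to its bound proves (a), (b) and (c). $\square$

This contains Theorem 3.4 of Flippo and Rinnooy Kan (1993). They also assume that $v$ is lower semi-continuous on $S$, which Lemma 3.1 shows to be automatic. They state (d) with the upper limit only.

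Lemma 3.1 also shows that the published closedness condition is more restrictive than it looks. It fails, for example, whenever $X$ is an interval of positive length. For continuous variables, the natural reading is that $\beta$ lists only the cuts that a given dual method can return. Part (i) below proves the theorem under that reading, with lower semi-continuity reinstated. Part (ii) treats continuously parametrized cuts without passing through closedness.

**Theorem 3.2** (Restricted families of cuts). *Under* (A1)–(A3), *conclusions* (a)–(d) *hold in each of the following cases.*

(i) *The function $v$ is lower semi-continuous on $S$, and there are sets $\hat\beta(x,\varepsilon)\subseteq\beta(x,\varepsilon)$ such that $g^k\in\hat\beta(x^k,\varepsilon_3^k)$ for all $k\in I$ and $\alpha\circ\hat\beta$ is closed on $S\times E_3$.*

(ii) *There are a compact set $T\subseteq\mathbb R^\tau$, a continuous function $w:T\times S\to\mathbb R$ and points $t^k\in T$ such that $g^k(0,\cdot)=w(t^k,\cdot)$ on $S$ for all $k\in I$.*

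**Proof.** It suffices to prove (3) for a given $\eta>0$.

(i) For $(x,\varepsilon)\in S\times E_3$, put $c=v(x)+\varepsilon+\eta/2$. Then $(x,c)\notin(\alpha\circ\hat\beta)(x,\varepsilon)$. By closedness and lower semi-continuity respectively, $(x,\varepsilon)$ has a neighbourhood $N$ in $S\times E_3$ such that

$$(x'',c)\notin(\alpha\circ\hat\beta)(x',\varepsilon')\quad\text{and}\quad c<v(x'')+\varepsilon''+\eta$$

for all $(x',\varepsilon'),(x'',\varepsilon'')\in N$. If $(x^j,\varepsilon_3^j)$ and $(x^k,\varepsilon_3^k)$ lie in $N$ and $j<k$, it follows that

$$\theta^k\le g^j(0,x^k)<c<v(x^k)+\varepsilon_3^k+\eta.$$

Finitely many such neighbourhoods cover $S\times E_3$, and only the first visit to each can violate (3).

(ii) By uniform continuity, $T$ splits into finitely many cells such that $|w(t,x)-w(t',x)|\le\eta$ for all $x\in S$ whenever $t$ and $t'$ share a cell. If $t^j$ and $t^k$ share a cell and $j<k$, then

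$$\theta^k\le w(t^j,x^k)\le w(t^k,x^k)+\eta\le v(x^k)+\varepsilon_3^k+\eta.\qquad\square$$

Several ingredients of these proofs have a history.

- Counting repetitions is the classical route to *finite* convergence; see Benders (1962), Geoffrion (1972), and Theorems 3.2 and 3.3 of Flippo and Rinnooy Kan (1993). The latter need a stopping tolerance that covers all past subprogram errors, whereas (3) refers only to the current error.
- The closed-map approach to cutting planes is due to Zangwill (1969) and Eaves and Zangwill (1971). Hogan (1973) applied it to Generalized Benders Decomposition, including approximate versions. In Theorem 3.2(i), closedness serves the same purpose as in that tradition. The saving there is that no bound on $\theta^k$ and no limiting dual solution are needed, and that (4) replaces four limit arguments.
- The idea that unsuccessful trial points cannot crowd together in a compact set goes back at least to Kelley (1960). Lan (2019) and Zhang and Sun (2020) use covering arguments to count iterations with Lipschitz cuts. Zhang and Jiang (2026) prove convergence of a related scheme with tight, uniformly Lipschitz cuts. Neither property is assumed in Theorems 3.1 and 3.2.
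- The cut in Lemma 3.1, which is informative at one point only, is an extreme form of the integer optimality cut of Laporte and Louveaux (1993). I know of no earlier statement of the lemma itself, although I have not been able to compare the monograph of Flippo (1991) in detail.

## 4. Constraint Decomposition

We return to (1), with $f<+\infty$ on $X$. Let $\Gamma$ be the set of monotone functions that never take the value $-\infty$. For $\bar X\subseteq X$, let $\mathrm P(\bar X)$ be (1) with $\bar X$ in place of $X$, and define

$$\mathrm D(\bar X):\quad\min\{g(0)\mid g\in\Gamma,\ g(G(x))\ge f(x)\ \ \forall x\in\bar X\}.$$

If $\mathrm P(\bar X)$ has a finite value $p$, then $s_p\in\Gamma$, so by Section 2 the value of $\mathrm D(\bar X)$ is $p$ as well.

**Constraint Decomposition Procedure.** Start with $\mathrm{UB}^0=+\infty$ and a set $X^1\subseteq X$ for which the value of $\mathrm P(X^1)$ exceeds $-\infty$.

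*Step 1.* Find an $\varepsilon_1^k$-optimal $x^k$ for $\mathrm P(X^k)$ and an $\varepsilon_2^k$-optimal $g^k$ for $\mathrm D(X^k)$. The best $x^j$ so far is $x^{\mathrm{inc},k}$, and $\mathrm{LB}^k$ is its value.

*Step 2.* Find an $\varepsilon_3^k$-optimal solution $z^k$ of $\max_{x\in X}L^k(x)$, where $L^k(x)=f(x)+g^k(0)-g^k(G(x))$. Put $\mathrm{UB}^k=\min\{\mathrm{UB}^{k-1},L^k(z^k)+\varepsilon_3^k\}$, and choose $X^{k+1}$ with $X^k\cup\{z^k\}\subseteq X^{k+1}\subseteq X$.

*Step 3.* Stop if $\mathrm{UB}^k-\mathrm{LB}^k$ is within the chosen tolerance.

The original procedure also has branches for unbounded programs. Under the hypotheses below these are never entered, because $v^*$ is finite and $L^k$ is bounded above on the compact set $X$. We define $e^k$ and $e$ as before, now over all $k$.

**Theorem 4.1** (Asymptotic convergence). *Let* (1) *be regular, $X$ compact, $f$ and $G$ continuous, and the inaccuracies bounded. Suppose that the procedure does not stop and that $g^k=w(t^k,\cdot)$, where the $t^k$ lie in a compact set $T\subseteq\mathbb R^\tau$, $w(t,\cdot)\in\Gamma$ for all $t\in T$, and $w$ is real-valued and continuous on $T\times\mathrm{RHS}$. Then:*

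(a) *for each accumulation point $t^\infty$ of $(t^k)$ there is an accumulation point $(\varepsilon_2^\infty,\varepsilon_3^\infty)$ of $(\varepsilon_2^k,\varepsilon_3^k)$ such that $w(t^\infty,\cdot)+\varepsilon_3^\infty$ is $(\varepsilon_2^\infty+\varepsilon_3^\infty)$-optimal for $\mathrm D(X)$;*

(b) *the accumulation points of $(x^k)$ are $e$-optimal for* (1);

(c) *so are those of $(x^{\mathrm{inc},k})$;*

(d) $0\le\lim(\mathrm{UB}^k-\mathrm{LB}^k)\le\liminf e^k\le e$.

**Proof.** The violation $\psi(t,x)=\max\{0,f(x)-w(t,G(x))\}$ is real-valued and uniformly continuous on $T\times X$. Given $\eta>0$, split $X$ into finitely many cells on each of which every $\psi(t,\cdot)$ varies by at most $\eta$. For $j<k$ we have $z^j\in X^k$, so $\psi(t^k,z^j)=0$. Hence $\psi(t^k,z^k)\le\eta$ unless $z^k$ is the first visitor to its cell. For all large $k$, therefore,

$$f(x)-g^k(G(x))\le f(z^k)-g^k(G(z^k))+\varepsilon_3^k\le\varepsilon_3^k+\eta\qquad\forall x\in X.\tag{5}$$

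Since $\mathrm P(X^k)$ and $\mathrm D(X^k)$ have the same value,

$$g^k(0)\le\min\{v^*,\,f(x^k)+\varepsilon_1^k\}+\varepsilon_2^k.\tag{6}$$

By (2), each $L^k$ is at least $f$ at feasible points, so $\mathrm{UB}^k\ge v^*$. Together with (5) and (6) this gives, for all large $k$,

$$v^*\le\mathrm{UB}^k\le g^k(0)+\varepsilon_3^k+\eta\le f(x^k)+e^k+\eta\le\mathrm{LB}^k+e^k+\eta.$$

This yields (d) as before. It also yields (b) and (c), because the feasible set is closed and $f$ is continuous.

For (a), take a subsequence on which $(t^k,\varepsilon_2^k,\varepsilon_3^k)\to(t^\infty,\varepsilon_2^\infty,\varepsilon_3^\infty)$. As $\eta$ is arbitrary, (5) shows that $w(t^\infty,\cdot)+\varepsilon_3^\infty$ is feasible for $\mathrm D(X)$. By (6), its value at $0$ is at most $v^*+\varepsilon_2^\infty+\varepsilon_3^\infty$. $\square$

This contains Theorem 4.4 of Flippo and Rinnooy Kan (1993). Under their respective hypotheses, the two procedures thus converge for the same reason. For each $\eta>0$ the iterations that matter fall into finitely many classes, and the cut or column stored at the first member of a class limits the extra error of every later member to $\eta$.
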